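\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.15in]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\band}{band}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\title{Auditing Gradual Errors That React to the Trajectory:\\
Detection Limits, Feedback Delay, and Optimal Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An agent can move an analysis far from its proper conclusion through many small errors. Innovation-residual audits meet this threat by scoring windows of consecutive operations, because a steady error accumulates faster than noise. That argument assumes that the error ignores the trajectory it corrupts. We find the detection limit without this assumption. The setting is a known Gaussian model with $T$ operations in large dimension $d$, and mean shifts that may depend arbitrarily on everything at least $\ell$ operations old. For any quadratic measure of damage, the least damage that an audit can reliably detect is given by one semidefinite program, up to a factor that tends to one as $d$ grows, uniformly in $T$ and $\ell$. For a bridge with Lipschitz drift on a uniform grid, the limit on squared terminal displacement, in noise units, has order $\min\{T^{3/2}\sqrt{d/\ell},\,Td\}$, against $T\sqrt d$ for shifts fixed in advance. For the linear bridge we obtain the exact constant whenever $d$ and $T/\ell$ tend to infinity. If $T/\ell=o(d)$, an asymptotically optimal audit of that bridge needs only windows of length $\ell$, however long the error lasts. If also $1\ll\ell\ll T$, the constant is governed by the least $L^2$ norm of an autoconvolution, $0.7580\ldots$, a number known from the theory of Sidon sets.
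\end{abstract}

\section{Introduction}

A one-class audit learns how sound analyses evolve and flags operations that depart from the learned dynamics (Yeh et al., 2026). Hassoon and Dredze (2026) developed a statistical theory for such audits, in which each operation is scored by its innovation, the whitened error of a one-step prediction.

Gradual errors are a weak point of this score. A displacement spread evenly over $T$ operations in dimension $d$ is visible in a single innovation only when its squared length, in noise units, reaches order $T^2\sqrt d$. A score over the whole window sees it at $T\sqrt d$. Hassoon and Dredze therefore propose a dyadic ladder of horizons. Their Theorem 10 shows that on evenly spread shifts the ladder retains a fraction $1/\sqrt2$ of the noncentrality of the best horizon, and they describe it as minimax within that factor.

Their corruption model is much wider than the class in that theorem. It admits every \emph{predictable} shift, that is, every shift determined by the history. The wider class is the natural one for an agent, which reads the results of its earlier operations before choosing the next. We ask how much of the gain from $T^2\sqrt d$ to $T\sqrt d$ any audit can keep over this class. We also allow a reaction delay $\ell$, so that $\ell=1$ gives all predictable shifts and $\ell=T$ gives shifts fixed in advance.

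Throughout, the valid model is known and Gaussian, the length is fixed, and $d$ is large. We first show that feedback can remove the whole gain in every window score (Proposition 1). Other audits recover part of it, and Theorem 1 determines how much. For any quadratic measure of damage, a linear feedback corruption and a single quadratic score form an asymptotic saddle point, uniformly in $T$ and $\ell$. The score is effective against all corruptions with the given delay, including nonlinear ones that couple the coordinates.

We then evaluate the saddle point. When $T/\ell=o(d)$, inner products between innovations $\ell$ or more steps apart can be forged at negligible cost, and an asymptotically optimal audit ignores them (Theorem 2 and Corollary 1). In this range the horizon should be matched to the delay of the error, and its duration does not matter. For the linear bridge we find the sharp limit as $d$ and $T/\ell$ tend to infinity at any relative rate (Theorem 3). For any Lipschitz drift we find its order, $\min\{T^{3/2}\sqrt{d/\ell},Td\}$ (Theorem 4). In particular, against predictable errors with $T\le d$ the best possible exponent of $T$ is $3/2$.

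Part I treats general quadratic damage. Part II treats the bridge. All proofs are in Appendix A.

\subsection{Related work}

The $\sqrt d$ boundary for a fixed shift in an unknown direction is classical (Ingster and Suslina, 2003). The observation that feedback can carry a persistent signal inside a white output is due to Schalkwijk and Kailath (1966) in communication and to Kyle (1985) in insider trading. The recursion in Section 3 is the Schalkwijk--Kailath scheme with a Gaussian message. Our parametrization of Gaussian corruptions is that of Cover and Pombra (1989), in the convex form of Vandenberghe, Boyd and Wu (1998). The amount of variance that can be hidden in Gaussian noise is the square-root law of Bash, Goeckel and Towsley (2013).

The closest results concern stealthy attacks on control systems. Bai, Pasqualetti and Gupta (2017), Zhang and Venkitasubramaniam (2017), Fang and Zhu (2020), and Zhou and Hu (2026) trade damage against a divergence or likelihood criterion, and linear Gaussian attacks are known to be optimal in several such formulations. Chen, Kar and Moura (2016) optimize against a given chi-square detector. A divergence describes a detector that knows the law of the attack. An auditor must choose one test in advance, with prescribed error probabilities against every strategy. The lower bound in Theorem 1 uses the familiar Gaussian attacks. To our knowledge, the matching audit, the dependence on delay, and the sharp evaluations in Theorems 2 and 3 are new.

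The autoconvolution constant was studied by Green (2001) and by Martin and O'Bryant (2007) in connection with generalized Sidon sets. We take its numerical value from White (2022).

\bigskip\begin{center}\large\textbf{Part I: Minimax auditing under delayed feedback}\end{center}\medskip

\section{Setting}

\subsection{Trajectories, corruptions, and delay}

Starting from a fixed $x_0\in\mathbb R^d$, the trajectory follows
\[
x_t=x_{t-1}+f_t(x_{t-1})+\sigma(\nu_t+\xi_t),\qquad t=1,\ldots,T,
\]
where the $\xi_t$ are independent $\mathcal N(0,I_d)$ vectors. The auditor knows $f_t$, $\sigma$ and $T$, so observing the trajectory is equivalent to observing the innovations $\varepsilon_t=\nu_t+\xi_t$. A valid trajectory has $\nu=0$.

A \emph{corruption with delay $\ell\ge1$} chooses $\nu_t$ as a measurable function of $\varepsilon_1,\ldots,\varepsilon_{t-\ell}$. By induction, this is the same as a function of $\xi_1,\ldots,\xi_{t-\ell}$. No bound is placed on its size or on the number of corrupted operations. Some of our constructions use an independent random seed. Each value of the seed gives a corruption as just defined, so seeds do not change worst-case probabilities.

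We regard $\varepsilon,\nu,\xi$ as $T\times d$ matrices and write $\ip XY=\tr X^\top Y$, with norm $\|\cdot\|_F$. Let $\mathcal L$ be the space of $T\times T$ matrices $G$ with $G_{ts}=0$ unless $s\le t-\ell$, and let $\low X$ be the orthogonal projection of $X$ onto $\mathcal L$. Let $\band X$ retain the entries with $|s-t|<\ell$, and call $X$ \emph{banded} if $X=\band X$.

\subsection{Damage and the detection limit}

The damage $D$ is a nonnegative random variable. The main example is the terminal displacement $\|x_T-x_T^0\|$, where $x^0$ is the valid trajectory driven by the same noise.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. An \emph{audit} is a possibly randomized test that rejects a valid trajectory with probability at most $\alpha$. It \emph{detects damage $\rho$} if
\[
\mathbb P(\text{the audit accepts and }D>\rho)\le\beta
\quad\text{for every corruption with delay }\ell .
\]
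The \emph{detection limit} $\rho_*$ is the infimum of the values $\rho$ that some audit detects. A flagging procedure with false discovery rate at most $\alpha$ becomes an audit if we reject whenever it flags an operation. Our lower bounds therefore cover all such procedures.

With $z_\alpha=\Phi^{-1}(1-\alpha)$, put
\[
\lambda=z_\alpha+z_\beta>0,\qquad r_d=\lambda\sqrt{2/d}.
\]

\subsection{Assumptions}

Different results use different descriptions of the damage.

\medskip\noindent\textbf{(B1) Quadratic damage.} $D^2=\ip{\nu}{\Omega\nu}$ for a nonzero $T\times T$ matrix $\Omega\succeq0$. The choice $\Omega=ww^\top$ gives $D=\|\sum_tw_t\nu_t\|$.

\medskip\noindent\textbf{(B2) Continuous weights.} (B1) holds with $\Omega=ww^\top$ and $w_t=\omega(t/T)$, for a fixed positive continuous function $\omega$ on $[0,1]$.

\medskip\noindent\textbf{(B3) Lipschitz drift.} $D$ is the terminal displacement, and each $f_t$ is $(L_0/T)$-Lipschitz.

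\medskip
Consider the bridge of Hassoon and Dredze with a fixed anchor, covariance $\sigma^2I_d$, and grid $s_t=\bar st/T$, where $\bar s<1$ is fixed. An $L$-Lipschitz drift correction gives (B3) with $L_0=L+1/(1-\bar s)$. With no correction we call it the \emph{linear bridge}. Step $t$ then contracts displacements by $(1-s_t)/(1-s_{t-1})$, so terminal displacement satisfies (B2) with $\omega(u)=\sigma(1-\bar s)/(1-\bar su)$.

\section{Feedback against the horizon ladder}

In this section take $f_t=0$ and $\sigma=1$, the setting in which Hassoon and Dredze compute the accumulation gain. Then $D=\|\sum_t\nu_t\|$, and the score of a window $J$ of consecutive operations is $\|\sum_{t\in J}\varepsilon_t\|^2/|J|$. Draw a seed $\theta_1\sim\mathcal N(0,I_d)$ and, for given $\gamma_t\ge0$, set
\begin{equation}\label{sk}
\nu_t=\sqrt{\gamma_t}\,\theta_t,\qquad
\theta_{t+1}=\frac{\theta_t-\sqrt{\gamma_t}\,\xi_t}{\sqrt{1+\gamma_t}} .
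\end{equation}
This corruption has delay one.

\medskip\noindent\textbf{Proposition 1 (loss of the accumulation gain).}

(i) Let $\gamma_t\equiv\gamma$. Every window score, at every horizon, has law $(1+\gamma)\chi^2_d$. Moreover $D^2\sim v\chi^2_d$ with $\gamma T^2e^{-T\gamma/2}\le v\le\gamma T^2$, and $\mathbb E\|\nu_t-\nu_1\|^2\le T\gamma\,\mathbb E\|\nu_1\|^2$.

(ii) Let $\ell=1$, $2\le T\le\sqrt d$, and $d\ge d_0(\alpha,\beta)$. Apply the level-$\alpha$ procedure of Benjamini and Yekutieli (2001) to the upper-tail $\chi^2_d$ p-values of any fixed set of distinct windows. The resulting audit does not detect damage $\rho$ when $\rho^2\le cT^2\sqrt{d/\log T}$, where $c=c(\alpha,\beta)>0$.

\medskip
When $T\gamma$ is small, the corruption is a small relative perturbation of an evenly spread shift. Yet the mean of every score rises by only about $D^2/T^2$, whereas the evenly spread shift raises the matched score by $D^2/T$. Feedback cannot hide the extra variance at each step, however, and an audit can pool that evidence.

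\section{The minimax audit}

Under (B1), define for $r\ge0$
\begin{equation}\label{sdp}
V(r)=\max\big\{\ip\Omega M:\ G\in\mathcal L,\ \ M\succeq GG^\top,\ \ \|G+G^\top+M\|_F\le r\big\}.
\end{equation}
By a Schur complement this is a semidefinite program, and it does not involve $d$. Write $\Delta=G+G^\top+M$. Since $\tr M=\tr\Delta$, the feasible set is compact and $V(0)=0$. The function $V$ is concave and nondecreasing.

A feasible pair describes the \emph{Gaussian corruption}
\begin{equation}\label{gauss}
\nu=G\xi+\zeta,
\end{equation}
where the seed $\zeta$ has independent $\mathcal N(0,M-GG^\top)$ columns. Each column of $\nu$ has covariance $M$, and each column of $\varepsilon$ has covariance $I+\Delta$. For a nonzero symmetric matrix $Q$, the \emph{$Q$-audit} rejects when $\ip{\varepsilon}{Q\varepsilon}$ exceeds its null $(1-\alpha)$-quantile.

\medskip\noindent\textbf{Theorem 1 (detection limit).} Under (B1), for $d\ge d_0(\alpha,\beta)$,
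\[
\rho_*^2=\big(1+O(d^{-1/6})\big)\,d\,V(r_d).
\]
The implied constant depends only on $\alpha$ and $\beta$. The lower bound is attained by Gaussian corruptions. The upper bound is attained by the $Q$-audit, where $Q$ is a Lagrange multiplier for the last constraint in \eqref{sdp}.

\medskip
The upper bound follows from a sufficient condition that also applies to explicit scores.

\medskip\noindent\textbf{Lemma 1 (certificate).} Assume (B1) and $d\ge d_0(\alpha,\beta)$. Suppose that $Q\succeq\Omega$, that $G\in\mathcal L$, and that $\low\big((Q-\Omega)G+Q\big)=0$. Put
\[
U=r_d\|Q\|_F+\tr G^\top(Q-\Omega)G,
\]
and suppose that $\tr G^\top\Omega G\le U$. Then the $Q$-audit detects damage $\rho$ with $\rho^2=(1+O(d^{-1/6}))\,dU$.

\medskip
The matrix $G$ is the best linear way to lower the score, net of damage, by cancelling noise. Any further feedback meets the noise only through a martingale. The quadratic variation of that martingale is controlled by the amount that the feedback itself adds to the score.

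\section{Choice of window}

\subsection{Windows no longer than the delay}

Define
\begin{equation}\label{K}
K=\min\{\|W\|_F:\ W\text{ banded},\ W\succeq\Omega\}
=\max\{\ip\Omega A:\ A\succeq0,\ \|\band A\|_F\le1\}.
\end{equation}
The two values agree by convex duality, since a large multiple of $I$ is strictly feasible on the left. We write $K(w)$ when $\Omega=ww^\top$.

\medskip\noindent\textbf{Theorem 2 (reduction to the band).} Under (B1), with $N=\lceil T/\ell\rceil$, for every $r>0$,
\[
\frac{rK}{1+7r\sqrt N}\ \le\ V(r)\ \le\ \min\Big\{rK,\ \big(1+\sqrt{1+r}\big)^2\tr\Omega\Big\}.
\]

\noindent\textbf{Corollary 1.} Under (B1), if $d\to\infty$ and $T/\ell=o(d)$, then
\[
\rho_*^2=(1+o(1))\,\lambda\sqrt{2d}\,K,
\]
and the limit is attained by the $W$-audit for the banded minimizer $W$ in \eqref{K}. If $\Omega=ww^\top$, then for every audit there is a corruption that it accepts with probability greater than $\beta$ and that satisfies $\|\mathbb E\sum_tw_t\nu_t\|\ge(1-o(1))\rho_*$.

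\medskip
The last statement shows that, in this range, the damage does not come from the choice of coupling with $x^0$. In the linear bridge the undetected corruption moves the \emph{mean} of the terminal state by the full amount.

\subsection{The optimal taper}

Let
\[
E_\ell=\min\Big\{\|g*g\|_2^2:\ g\in\mathbb R^\ell,\ \sum_jg_j=1\Big\},\qquad
\mu=\inf\Big\{\|\phi*\phi\|_{L^2}:\ \phi\in L^1[0,1],\ \int\phi=1\Big\},
\]
where $\phi$ is real-valued. White (2022, Theorem 1) gives bounds implying $0.57463\le\mu^2\le0.57465$, so $\mu=0.7580\ldots$.

\medskip\noindent\textbf{Proposition 2 (evaluation of $K$).}

(i) If $\ell\ge T$ then $K(w)=\|w\|_2^2$. If $\ell=1$ then $K(w)=\|w\|_{4/3}^2$. For every $\ell$, $K(w)\ge\sqrt{E_\ell}\,\|w\|_{4/3}^2$.

(ii) For the all-ones vector, $T\sqrt{TE_\ell}\le K(\one)\le(T+\ell-1)\sqrt{TE_\ell}$.

(iii) $\tfrac12\le\mu^2\le\ell E_\ell\le1$, and $\ell E_\ell\to\mu^2$ as $\ell\to\infty$.

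\medskip
The matrix behind the upper bound in (ii) gives a simple audit. Take a minimizing $g$, set $\varepsilon_t=0$ outside $\{1,\ldots,T\}$, and reject for large values of
\begin{equation}\label{taper}
\sum_{i\in\mathbb Z}\Big\|\sum_{j=1}^{\ell}g_j\,\varepsilon_{i+j}\Big\|^2 .
\end{equation}
For $w=\one$ and $\ell\ll T\ll\ell d$, this audit is asymptotically optimal by Lemma 1 and Corollary 1. It differs from the horizon ladder in three ways: the windows have length $\ell$, their scores are summed, and they are tapered. For large $\ell$, the same bound with a flat window has $\sqrt{2/3}=0.816\ldots$ in place of $\mu$. The computations of White (2022) show that a taper close to the arcsine density, which weights the ends of the window most, is nearly optimal.

\bigskip\begin{center}\large\textbf{Part II: Detection limits for the bridge}\end{center}\medskip

\section{The linear bridge}

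Once $T/\ell$ is comparable with $d$, feedback has a visible cost. To keep the innovations white, the corruption must gradually abandon the direction that it has revealed, as $\theta_t$ does in \eqref{sk}. The following functional measures the damage that remains:
\[
\Psi(a)=\int_0^1\!\!\int_0^1\omega(u)\omega(s)\,a(u)a(s)\exp\Big(-\frac12\Big|\int_u^sa^2\Big|\Big)\,du\,ds,
\qquad
F(\Lambda)=\sup_{\|a\|_{L^4}^2\le\Lambda}\Psi(a).
\]

\noindent\textbf{Theorem 3 (sharp limit for long trajectories).} Under (B2), if $d\to\infty$ and $T/\ell\to\infty$ at any relative rate, then
\[
\rho_*^2=(1+o(1))\;Td\;F\Big(\lambda\sqrt{2TE_\ell/d}\Big).
\]
Moreover $F(\Lambda)/\Lambda\to\|\omega\|_{L^{4/3}}^2$ as $\Lambda\to0$, and $F(\Lambda)\to4\|\omega\|_{L^2}^2$ as $\Lambda\to\infty$.

\medskip
Thus the delay enters only through $E_\ell$. For $\omega\equiv1$ and $d\to\infty$, the preceding results give the following values.

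\begin{center}\begin{tabular}{ll}\hline
regime & $\rho_*^2$, up to a factor $1+o(1)$\\ \hline
$\ell=T$ (fixed in advance) & $\lambda\,T\sqrt{2d}$\\
$1\ll\ell\ll T\ll\ell d$ & $\mu\lambda\,T^{3/2}\sqrt{2d/\ell}$\\
$\ell=1$, $T\ll d$ (predictable) & $\lambda\,T^{3/2}\sqrt{2d}$\\
$T\gg\ell d$ & $4Td$\\ \hline
\end{tabular}\end{center}

In the last row $\rho_*$ is the diameter of the sphere near which valid endpoints concentrate. An audit of the entire trajectory then does no better, to first order, than a check on the norm of the endpoint.

\section{Lipschitz drift}

With nonlinear drift, squared terminal displacement is no longer a quadratic form in $\nu$. The order of the limit is unchanged.

\medskip\noindent\textbf{Theorem 4 (order of the limit).} Under (B3), for $1\le\ell\le T$ and $d\ge d_0(\alpha,\beta)$,
\[
\rho_*^2\asymp\sigma^2\min\big\{T^{3/2}\sqrt{d/\ell},\ Td\big\},
\]
with constants depending only on $\alpha$, $\beta$ and $L_0$.

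\medskip
Both bounds hold for each admissible drift separately. Since the drift is known, no amount of calibration data lowers this limit. It is therefore distinct from the confusability floor of Hassoon and Dredze, which comes from uncertainty about the valid dynamics.

\section{Limitations}

The upper bounds concern detection. They do not identify which operations were corrupted. They also assume a known model, isotropic Gaussian noise, mean shifts, and a deterministic length and grid.

The optimal audit uses the delay. An audit designed for $\ell$ keeps its guarantee against longer delays, so $\ell=1$ is always a safe choice, but we have not determined the cost of adapting to an unknown $\ell$.

The sharp constants are asymptotic in $d$, and the error term in Theorem 1 has not been optimized. For nonlinear drift we determine only the order.

\appendix
\section{Proofs}

For a $T\times T$ matrix $H$, the form $\ip\xi{H\xi}$ has mean $d\tr H$ and variance at most $2d\|H\|_F^2$, with equality when $H$ is symmetric. If $H\succeq0$, the variance is at most $2/d$ times the squared mean. For symmetric $H\ne0$ the form is a sum of $d$ i.i.d.\ terms with kurtosis at most $15$. By the Berry--Esseen theorem, its standardized distribution function is then within $O(d^{-1/2})$ of $\Phi$, uniformly in $H$ and $T$. We use these facts without further mention. We take $d$ large enough that $r_d\le1/2$.

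\subsection{Proposition 1}

In \eqref{sk}, the map $(\theta_t,\xi_t)\mapsto(\theta_{t+1},\varepsilon_t/\sqrt{1+\gamma_t})$ is a rotation. By induction, $\theta_{t+1}$ is standard normal and independent of $\varepsilon_1,\ldots,\varepsilon_t$. Hence
\begin{equation}\label{skcov}
\varepsilon_t\sim\mathcal N(0,(1+\gamma_t)I_d)\text{ independently},\qquad
\operatorname{Cov}(\theta_s,\theta_t)=\prod_{s\le i<t}(1+\gamma_i)^{-1/2}I_d\quad(s\le t).
\end{equation}
Part (i) follows, with $v=\gamma\sum_{s,t}(1+\gamma)^{-|s-t|/2}$.

For (ii), there are at most $T^2$ windows, so every Benjamini--Yekutieli threshold is at least $u_0=\alpha/T^4$. Put $b=\log(1/u_0)>1$. Choose $c_1\in(0,1)$ so that $\kappa=e^{3c_1/2}$ satisfies $\kappa\alpha<1-\beta$. Let $\gamma=c_1/\sqrt{db}$ and $k=b/c_1$. For large $d$ we have $k\gamma\le1/2$. The $k$th moment of the likelihood ratio of $\mathcal N(0,(1+\gamma)I_d)$ to $\mathcal N(0,I_d)$, under the latter, is
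\[
\big[(1+\gamma)^{k-1}(1-(k-1)\gamma)\big]^{-d/2}\le e^{dk^2\gamma^2/2}.
\]
By H\"older's inequality, each window p-value $p$ satisfies
\[
\mathbb P(p\le u)\le u^{1-1/k}e^{dk\gamma^2/2}\le\kappa u\qquad(u\ge u_0).
\]
The variables $\kappa\max(p,u_0)$ are therefore super-uniform. A rejection at level $\alpha$ for the original p-values implies one at level $\kappa\alpha$ for these variables. By the theorem of Benjamini and Yekutieli (2001) for arbitrary dependence, this has probability at most $\kappa\alpha$. Since $T\gamma\le1$, part (i) gives $D^2>d\gamma T^2/2$ with probability $1-O(1/d)$. The audit thus accepts together with this event with probability greater than $\beta$, and the same holds for some fixed seed. $\square$

\subsection{Lemma 1}

Write $r=r_d$, $\eta=d^{-1/6}$, $q=\|Q\|_F$, $P=Q-\Omega\succeq0$, $B=PG+Q$ and $c_G=\tr G^\top PG$. Then
\[
U=rq+c_G,\qquad q\le U/r,\qquad \tr G^\top QG\le2U .
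\]
Since $\low B=0$, we have $\ip BG=0$, that is, $\ip QG=-c_G$.

Fix any corruption and put $y=\nu-G\xi$. The row $y_t$ is a function of $\xi_1,\ldots,\xi_{t-\ell}$. With $S=\ip\varepsilon{Q\varepsilon}$ and $S_0=\ip\xi{Q\xi}$, expansion gives
\begin{equation}\label{expand}
S-S_0=D^2+J+\ip y{Py}+2\ip y{B\xi},\qquad J=\ip\xi{(G^\top PG+2G^\top Q)\xi}.
\end{equation}
We define four events.

\emph{The linear response.} The mean of $J$ is $-dc_G$. Since $\|G^\top PG\|_F\le U$ and $\|G^\top Q\|_F^2\le2qU$, its variance is at most $30dU^2/r$. By Chebyshev's inequality, with probability at least $1-\eta$,
\[
J\ge-dc_G-U\sqrt{30d/(r\eta)}=-dc_G-O(\eta dU).
\]

\emph{The damage of the linear response.} The form $\ip{G\xi}{\Omega G\xi}$ has mean at most $dU$. It is at most $2dU$ with probability at least $1-2/d\ge1-\eta$. On that event, $\ip y{\Omega y}\le2D^2+4dU$.

\emph{The remaining feedback.} We have $\ip y{B\xi}=\sum_s\ip{(B^\top y)_s}{\xi_s}$. If $B_{ts}\ne0$ then $t-\ell<s$, so $(B^\top y)_s$ is a function of $\xi_1,\ldots,\xi_{s-1}$. Hence
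\[
\mathbb E\exp\big(-\tau\ip y{B\xi}-\tfrac12\tau^2\|B^\top y\|_F^2\big)=1\qquad\text{for every }\tau>0.
\]
Also
\[
\|B^\top y\|_F^2\le2c_G\ip y{Py}+2q\ip y{Qy}\le(4U/r)\ip y{Qy}.
\]
Take $\tau=\eta r/(4U)$. By Markov's inequality, with probability at least $1-\eta$,
\[
2\ip y{B\xi}\ge-\eta\ip y{Qy}-\frac{8U\log(1/\eta)}{\eta r}
\ge-\eta\ip y{Py}-\eta\ip y{\Omega y}-O(\eta dU).
\]

\emph{The null fluctuation.} With probability at least $1-\beta+3\eta$,
\[
S_0\ge d\tr Q-q\sqrt{2d}\,(z_\beta+O(\eta)).
\]

The four events hold together with probability at least $1-\beta$. The rejection threshold is $d\tr Q+q\sqrt{2d}\,(z_\alpha+O(\eta))$, and $\lambda\sqrt{2d}=dr$. If the four events hold and the audit accepts, \eqref{expand} therefore yields
\[
(1+O(\eta))\,drq\ \ge\ S-S_0\ \ge\ (1-2\eta)D^2-dc_G-O(\eta dU).
\]
Thus $D^2\le(1+O(\eta))\,dU$. All constants depend only on $\alpha$ and $\beta$. $\square$

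\subsection{Theorem 1}

\emph{Upper bound.} Let $(G,M)$ solve \eqref{sdp} at $r=r_d$. The set $\mathcal C=\{(G',M'):G'\in\mathcal L,\ M'\succeq G'G'^\top\}$ is convex, and its point $(0,0)$ satisfies the norm constraint strictly. The multiplier rule for convex programs (Rockafellar, 1970) gives a symmetric $Q$ with $\ip Q\Delta=r\|Q\|_F$ such that $(G,M)$ maximizes
\[
\ip\Omega{M'}-\ip Q{G'+G'^\top+M'}=-\ip P{M'}-2\ip Q{G'},\qquad P=Q-\Omega,
\]
over $\mathcal C$. The maximum is $V(r)-r\|Q\|_F$. It is finite, so $P\succeq0$, and then $(G,GG^\top)$ is also a maximizer. Hence $G$ minimizes $\tr G'^\top PG'+2\ip Q{G'}$ over the subspace $\mathcal L$. The first-order condition is $\low(PG+Q)=0$, and it shows that the maximum equals $\tr G^\top PG$. Finally $\tr G^\top\Omega G\le\ip\Omega M=V(r)$. Lemma 1 applies with $U=V(r)$.

\emph{Lower bound.} Consider a Gaussian corruption with $0<\|\Delta\|_F\le\kappa r_d$, where $\kappa\le1$. Let $\delta_i$ and $e_i$ be the eigenvalues and unit eigenvectors of $\Delta$. By the Neyman--Pearson lemma, the most powerful test rejects for large values of
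\[
\sum_i\frac{\delta_i}{1+\delta_i}\,\|e_i^\top\varepsilon\|^2 .
\]
Under both hypotheses this is a Gaussian quadratic form with standard deviation $\sqrt{2d}\,\|\Delta\|_F(1+O(r_d))$. The two means differ by $d\|\Delta\|_F^2(1+O(r_d))$. Every audit therefore satisfies
\begin{equation}\label{accept}
\mathbb P(\text{accept})\ge\Phi(z_\alpha-\kappa\lambda)-O(d^{-1/2}).
\end{equation}
Take $\kappa=1-\eta$ with $\eta=d^{-1/6}$, and use the optimal pair at radius $\kappa r_d$. The right side of \eqref{accept} exceeds $\beta$ by a positive multiple of $\eta$. By concavity, $\mathbb ED^2=dV(\kappa r_d)\ge\kappa dV(r_d)$. Thus $D^2>\kappa^2dV(r_d)$ except with probability $2/(d\eta^2)=o(\eta)$. The audit accepts together with this event with probability greater than $\beta$, and the same holds for some fixed seed. $\square$

\subsection{Theorem 2 and Corollary 1}

\emph{Upper bounds.} If $W\succeq\Omega$ is banded and $(G,M)$ is feasible, then $\ip\Omega M\le\ip WM=\ip W\Delta\le r\|W\|_F$. For one column of \eqref{gauss}, the identity $\nu=\varepsilon-\xi$ and the triangle inequality in $L^2$ give
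\begin{equation}\label{sat}
M\preceq\big(1+\sqrt{1+r}\big)^2I,
\end{equation}
which proves the second bound.

\emph{Lower bound.} Divide the indices into $N$ consecutive blocks of length $\ell$, the last possibly shorter. For $X\succeq0$ with blocks $X_{[ij]}$, put $m_i(X)=\|X_{[ii]}\|_F$. Writing $X_{[ij]}=H_iH_j^\top$, we have
\[
\|X_{[ij]}\|_F^2=\ip{H_i^\top H_i}{H_j^\top H_j}\le m_i(X)\,m_j(X).
\]
The band contains the diagonal blocks and lies within the block-tridiagonal part. Therefore
\begin{equation}\label{blocks}
\sum_im_i(X)^2\le\|\band X\|_F^2\le3\sum_im_i(X)^2,\qquad
\|X\|_F\le\sum_im_i(X)\le\sqrt N\,\|\band X\|_F .
\end{equation}

Let $b=r/(1+7r\sqrt N)$ and $\vartheta=b\sqrt N\le1/7$. By \eqref{K} there is $A\succeq0$ with $\|\band A\|_F\le b$ and $\ip\Omega A=bK$. Starting at $A$, iterate
\[
X\longmapsto A+(\low X)(\low X)^\top .
\]
For $s\le t$, the $(t,s)$ entry of the image is $A_{ts}+\sum_{u\le s-\ell}X_{tu}X_{su}$. It depends only on entries whose smaller index is less than $s$. The iteration therefore reaches a fixed point $M$ within $T$ steps.

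If $X\succeq0$ and $m_i(X)\le2m_i(A)$ for all $i$, then
\[
m_i\big((\low X)(\low X)^\top\big)\le\sum_j\|X_{[ij]}\|_F^2\le4\vartheta\,m_i(A)\le m_i(A).
\]
By induction these bounds hold for all iterates, including $M$. Put $G=-\low M$. Then $M-GG^\top=A$ and $\Delta=\band M$. By \eqref{blocks}, $\|\Delta\|_F\le b(1+4\sqrt3\,\vartheta)\le r$. Hence $V(r)\ge\ip\Omega M\ge bK$.

\emph{Corollary 1.} Here $r_d\sqrt N\to0$, so Theorems 1 and 2 give the value of $\rho_*$. Lemma 1 with $Q=W$ and $G=0$ gives the audit. For the last claim, apply \eqref{accept} to the pair just constructed, at radius $(1-\eta)r_d$. Given the seed, the mean of $\nu$ is $\zeta$, and $\|w^\top\zeta\|^2\sim bK\chi^2_d$. Discard the seeds for which this is below $(1-\eta)dbK$, which have probability $o(\eta)$. Some remaining seed has acceptance probability greater than $\beta$. $\square$

\subsection{Proposition 2}

\emph{Combining intervals.} Always $K(w)\ge\|w\|_2^2$. Equality holds if $w$ is supported on an interval of length $\ell$, because $ww^\top$ is then banded. Suppose $w=\sum_jw^{(j)}$ with nonzero terms supported on disjoint intervals. Let $W_j$ attain $k_j=K(w^{(j)})$; by compression we may take it supported on the $j$th interval. Put $Z=\sum_jk_j^{2/3}$. By Cauchy--Schwarz, $\sum_jZk_j^{-2/3}W_j\succeq ww^\top$, and this matrix has squared norm $Z^3$. Thus
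\begin{equation}\label{combine}
K(w)^{2/3}\le\sum_jK(w^{(j)})^{2/3}.
\end{equation}
Singletons give $K(w)\le\|w\|_{4/3}^2$. Intervals of length $\ell$ and H\"older's inequality give
\begin{equation}\label{crude}
K(w)\le\lceil k/\ell\rceil^{1/2}\|w\|_2^2\qquad\text{if $w$ is supported on an interval of length $k$.}
\end{equation}

\emph{The least detectable covariance.} We use two classical theorems (Grenander and Szeg\H{o}, 1958). By the Fej\'er--Riesz theorem, the autocorrelations $h_j=\sum_ig_ig_{i+j}$ of vectors $g\in\mathbb R^\ell$ are exactly the real even sequences supported on $|j|<\ell$ with nonnegative Fourier transform. They therefore form a closed convex cone. By the Carath\'eodory--Toeplitz theorem, a positive semidefinite Toeplitz matrix extends to one of any larger size.

An autocorrelation satisfies $\sum_jh_j=(\sum_jg_j)^2$ and, by Parseval's identity, $\|h\|_2=\|g*g\|_2$. So $E_\ell$ is the minimum of $\|h\|_2^2$ on the cone subject to $\sum_jh_j=1$. Let $h$ attain it. For $h'$ in the cone and $t\ge0$ we have $\|h+th'\|_2^2\ge E_\ell(1+t\sum_jh'_j)^2$. Differentiating at $t=0$ gives $\ip h{h'}\ge E_\ell\sum_jh'_j$. This says that the $\ell\times\ell$ Toeplitz matrix $(h_{s-t}/E_\ell-1)$ is positive semidefinite. Extend or restrict it to size $m$, and add $\one\one^\top$. We obtain an $m\times m$ matrix $R_m$ with
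\begin{equation}\label{R}
R_m\succeq\one\one^\top,\qquad\sum_{t:\,|s-t|<\ell}(R_m)_{st}^2\le1/E_\ell\quad\text{for every }s.
\end{equation}
For $a\in\mathbb R^T$, the matrix $A=\diag(a)R_T\diag(a)$ satisfies $A\succeq aa^\top$. Using $2a_s^2a_t^2\le a_s^4+a_t^4$, it also satisfies $\|\band A\|_F^2\le\|a\|_4^4/E_\ell$. By \eqref{K}, $K(w)\ge\sqrt{E_\ell}\,\ip wa^2/\|a\|_4^2$. Optimizing over $a$ completes (i) and gives the lower bound in (ii).

\emph{The tapered score.} The $T+\ell-1$ windows that meet $\{1,\ldots,T\}$ give translates $g^{(i)}$ of $g$ whose restrictions to that set sum to $\one$. By Cauchy--Schwarz, $W=(T+\ell-1)\sum_ig^{(i)}g^{(i)\top}\succeq\one\one^\top$. Its entries are $(T+\ell-1)h_{s-t}$, which proves the upper bound in (ii). Its quadratic form is proportional to \eqref{taper}.

\emph{The limit.} Cauchy--Schwarz on $[0,2]$ gives $\mu^2\ge1/2$, and the flat window gives $\ell E_\ell\le1$. Given $g$, let $\phi=\ell g_j$ on the $j$th cell of length $1/\ell$. Then $\phi*\phi$ linearly interpolates the values of $\ell(g*g)$, so convexity gives $\mu^2\le\ell\|g*g\|_2^2$, as in White (2022). Conversely, mollifying $\phi$ does not increase $\|\phi*\phi\|_{L^2}$, and rescaling to support $[0,1]$ changes it by a factor arbitrarily close to one. Continuous $\phi$ therefore suffice in the definition of $\mu$. For such $\phi$, let $g_j$ be its integral over the $j$th cell. Riemann sums give $\ell\|g*g\|_2^2\to\|\phi*\phi\|_{L^2}^2$. $\square$

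\subsection{Theorem 3}

Put $\widehat F(\Lambda)=V(\Lambda/\sqrt{TE_\ell})/T$. We first show that $\widehat F(\Lambda)\to F(\Lambda)$ as $T/\ell\to\infty$, for each fixed $\Lambda>0$. Write $r=\Lambda/\sqrt{TE_\ell}\asymp\sqrt{\ell/T}$, so that $r\to0$. Constants may depend on $\Lambda$ and $\omega$.

\emph{Upper bound.} Take one column of the Gaussian corruption for an optimal pair. Fix $n$, and divide time into $n$ intervals whose lengths differ by at most one. Let $\bar\varepsilon_j,\bar\xi_j,\bar\nu_j$ be the sums over interval $j$, divided by the square root of its length. Put $b_j=\mathbb E\bar\nu_j^2$ and $\omega_j=\omega(j/n)$. Since $\band M=\band\Delta$, Proposition 2(ii) on interval $j$ gives $b_j\le(1+o(1))\sqrt{TE_\ell/n}\,\|\Delta^{(j)}\|_F$, where $\Delta^{(j)}$ is the corresponding diagonal block. Hence $\sum_jb_j^2\le(1+o(1))\Lambda^2/n$.

Pass to a subsequence along which the joint covariance of these variables converges, and keep the same notation for the limit. In $L^2$, each of $(\bar\varepsilon_j)$ and $(\bar\xi_j)$ is then orthonormal, $\bar\varepsilon_i\perp\bar\xi_j$ for $i<j$, and $\sum_jb_j^2\le\Lambda^2/n$. By \eqref{sat}, replacing $w$ by $\omega_j$ on interval $j$ changes $\sqrt{w^\top Mw/T}$ by an amount that tends to zero as $n\to\infty$. It is thus enough to prove that
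\begin{equation}\label{goal}
\frac1n\Big\|\sum_j\omega_j\bar\nu_j\Big\|^2\le F(\Lambda)+o(1)\qquad(n\to\infty).
\end{equation}

Let $X_j=\sum_{i\ge j}\omega_i\bar\varepsilon_i$ and $c_j=\ip{\bar\nu_j}{X_j}$. For $i\ge j$ we have $\ip{\bar\xi_i}{X_j}=\omega_i-c_i$. It follows that
\[
\Big\|\sum_j\omega_j\bar\nu_j\Big\|^2=2\sum_j\omega_jc_j .
\]
Let $Z_j$ be the residual of $X_j$ after projection onto $\bar\xi_j,\ldots,\bar\xi_n$, with $Z_{n+1}=0$. Then
\[
v_j:=\|Z_j\|^2=\sum_{i\ge j}(2\omega_ic_i-c_i^2)\in[0,\,n\|\omega\|_\infty^2].
\]
Since $\ip{\bar\nu_j}{\bar\varepsilon_j}=b_j/2$ and $\bar\nu_j\perp\bar\xi_i$ for $i>j$,
\begin{equation}\label{cj}
|c_j|=\big|\omega_jb_j/2+\ip{\bar\nu_j}{Z_{j+1}}\big|\le\omega_jb_j/2+\sqrt{b_jv_{j+1}}.
\end{equation}

Let $c$ and $\bar\omega$ be the step functions equal to $c_j$ and $\omega_j$ on the cell $((j-1)/n,j/n]$. The function $v(u)=\int_u^1(2\bar\omega c-c^2)$ linearly interpolates the values $v_j/n$, so it is nonnegative. As $b_j\le\Lambda/\sqrt n$, \eqref{cj} gives $c_j^2=O(\sqrt n)$, so $v$ varies by $O(n^{-1/2})$ on each cell. Using \eqref{cj} again, $c(u)^2\le nb_j(v(u)+e)$ on cell $j$, for some positive $e=O(n^{-1/2})$.

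Put $y=\sqrt{v+e}$ and $a=c/y$. Then $\int a^4\le n\sum_jb_j^2\le\Lambda^2$. Also $y'=-\bar\omega a+a^2y/2$ and $y(1)=\sqrt e$, so
\[
y(u)=\sqrt e\,\exp\Big(-\frac12\int_u^1a^2\Big)+\int_u^1\bar\omega(s)a(s)\exp\Big(-\frac12\int_u^sa^2\Big)ds .
\]
The left side of \eqref{goal} equals $2\int\bar\omega ay=\Psi(a)+O(\sqrt e+\|\bar\omega-\omega\|_\infty)$. This proves \eqref{goal}.

\emph{Lower bound.} The functional $\Psi$ is continuous on $L^4$ and $\Psi(|a|)\ge\Psi(a)$. We may therefore fix a continuous $a\ge0$ with $\|a\|_{L^4}^2\le\Lambda$ and show that $\liminf\widehat F(\Lambda)\ge\Psi(a)$.

Let $m=\lceil\ell r^{-1/2}\rceil$ and $n=\lfloor T/(m+\ell)\rfloor$. Then $n\to\infty$, $nm/T\to1$ and $rm/\ell\to0$. Take $n$ consecutive segments of length $m$ separated by gaps of length $\ell$, and let $u_j$ be the indicator of segment $j$ divided by $\sqrt m$. Run the scalar recursion \eqref{sk} on the variables $u_j^\top\xi$ with $\gamma_j=a(j/n)^2/n$, and set $\nu=\sum_j\sqrt{\gamma_j}\,\theta_ju_j$. The gaps give this corruption delay $\ell$. By \eqref{skcov} and Riemann sums, its pair $(G_1,M_1)$ satisfies
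\[
\Delta_1:=G_1+G_1^\top+M_1=\sum_j\gamma_ju_ju_j^\top,\qquad w^\top M_1w/T\to\Psi(a).
\]

It remains to hide the correlation inside each segment. Let $A$ be block diagonal, equal to $\gamma_jR_m/m$ on segment $j$ and zero elsewhere. By \eqref{R},
\[
A\succeq\Delta_1,\qquad\|\band A\|_F^2\le\frac{\sum_j\gamma_j^2}{mE_\ell}\le(1+o(1))\,r^2 .
\]
Put $G_2=-\low A$. Applying \eqref{blocks} in each segment gives $\|G_2G_2^\top\|_F\le\|A\|_F^2=O(r^2m/\ell)=o(r)$. For fixed $\delta\in(0,1)$, set
\[
G=(1-\delta)G_1+G_2,\qquad
M=(1-\delta)M_1+\delta^{-1}G_2G_2^\top+A-(1-\delta)\Delta_1 .
\]
Convexity of $X\mapsto XX^\top$ gives $GG^\top\preceq(1-\delta)G_1G_1^\top+\delta^{-1}G_2G_2^\top\preceq M$. Moreover $M\succeq(1-\delta)M_1$, and
\[
G+G^\top+M=\band A+\delta^{-1}G_2G_2^\top
\]
has norm at most $(1+o(1))r$. By concavity of $V$, $\liminf\widehat F(\Lambda)\ge(1-\delta)\Psi(a)$. Now let $\delta\to0$.

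\emph{The ends of the range.} H\"older's inequality and $\int a^2\le\Lambda$ give
\[
e^{-\Lambda/2}\Lambda\|\omega\|_{L^{4/3}}^2\le F(\Lambda)\le\Lambda\|\omega\|_{L^{4/3}}^2 .
\]
By \eqref{sat} and the convergence just proved, $F\le4\|\omega\|_{L^2}^2$. The choice $a\equiv\sqrt\Lambda$ gives the kernel $\Lambda e^{-\Lambda|u-s|/2}$, which is four times an approximate identity. Hence $F(\Lambda)\to4\|\omega\|_{L^2}^2$.

\emph{Uniformity.} By Theorem 1 it remains to show that $\widehat F(\Lambda)/F(\Lambda)\to1$ for $\Lambda=r_d\sqrt{TE_\ell}$. Passing to a subsequence, assume that $\Lambda$ converges in $[0,\infty]$. A positive finite limit is covered because pointwise convergence of concave functions is locally uniform. If $\Lambda\to\infty$, use monotonicity for the lower bound, and \eqref{sat} with $r_d\to0$ for the upper bound.

If $\Lambda\to0$, concavity gives $\widehat F(\Lambda)/\Lambda\ge\widehat F(\Lambda')/\Lambda'$ eventually, for each fixed $\Lambda'>0$. Hence $\liminf\widehat F(\Lambda)/\Lambda\ge\|\omega\|_{L^{4/3}}^2$. For the converse, let $\bar w$ be the $n$-step approximation of $w$ used above. By \eqref{combine} and Proposition 2(ii), $K(\bar w)\le(1+o(1))T^{3/2}\sqrt{E_\ell}\,\|\bar\omega\|_{L^{4/3}}^2$. By \eqref{crude}, $K(w-\bar w)=O(T^{3/2}\sqrt{E_\ell}\,\|w-\bar w\|_\infty^2)$. The second formula in \eqref{K} shows that $\sqrt{K(\cdot)}$ is a norm. Using $V(r)\le rK(w)$ and letting $n\to\infty$, we get $\limsup\widehat F(\Lambda)/\Lambda\le\|\omega\|_{L^{4/3}}^2$. $\square$

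\subsection{Theorem 4}

Rescale so that $\sigma=1$. Put $S_t=\sum_{s\le t}\nu_s$ and $C_0=L_0e^{L_0}$. The error $e_t=x_t-x_t^0-S_t$ satisfies $\|e_t\|\le(1+L_0/T)\|e_{t-1}\|+(L_0/T)\|S_{t-1}\|$. Hence
\begin{equation}\label{gron}
\big|D-\|S_T\|\big|\le\frac{C_0}T\sum_{t<T}\|S_t\|.
\end{equation}
Let $H(k)=k\min\{1,r_d\lceil k/\ell\rceil^{1/2}\}$, which is nondecreasing. The claim is that $\rho_*^2\asymp dH(T)$. If $w$ is the indicator of an interval of length $k$, Theorem 2 and \eqref{crude} give $V(r_d)\le6H(k)$. For the program on $k$ steps with $w=\one$, Proposition 2 gives $K\ge\max\{k,k^{3/2}/\sqrt{2\ell}\}\ge\frac12k\lceil k/\ell\rceil^{1/2}$. By Theorem 2, that program has $V(r_d)\ge H(k)/16$.

\emph{Upper bound.} By \eqref{gron}, $D^2\le2\|S_T\|^2+2C_0^2T^{-1}\sum_t\|S_t\|^2$. The right side has the form (B1). Since $V$ is sublinear in $\Omega$, its value at $r_d$ is at most $12(1+C_0^2)H(T)$. Theorem 1 gives the bound.

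\emph{Lower bound.} Let $c=1/(1+80C_0)$ and $k=\lceil cT\rceil$. On the last $k$ steps, use the Gaussian corruption that is optimal for $w=\one$ at radius $r_d/2$. By \eqref{accept}, every audit accepts with probability exceeding $\beta$ by a positive constant. We have $\mathbb E\|S_T\|^2\ge dH(k)/32$ and $\mathbb E\|S_t\|^2\le6dH(k)$ for all $t$. So, with probability $1-O(1/d)$,
\[
\|S_T\|^2\ge dH(k)/64,\qquad\sum_t\|S_t\|^2\le9k\,dH(k).
\]
The sum in \eqref{gron} has at most $k-1\le cT$ nonzero terms, and $k(k-1)\le2(k-1)^2$. By Cauchy--Schwarz,
\[
D\ge\big(\tfrac18-5cC_0\big)\sqrt{dH(k)}>\tfrac1{16}\sqrt{dH(k)} .
\]
Finally $H(k)\asymp H(T)$, with constants depending only on $c$. Fixing a seed completes the proof. $\square$

\section*{References}

Bai, C.-Z., Pasqualetti, F., and Gupta, V. (2017). Data-injection attacks in stochastic control systems: detectability and performance tradeoffs. \emph{Automatica}, 82:251--260.

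Bash, B. A., Goeckel, D., and Towsley, D. (2013). Limits of reliable communication with low probability of detection on AWGN channels. \emph{IEEE Journal on Selected Areas in Communications}, 31(9):1921--1930.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{The Annals of Statistics}, 29(4):1165--1188.

Chen, Y., Kar, S., and Moura, J. M. F. (2016). Optimal attack strategies subject to detection constraints against cyber-physical systems. arXiv:1610.03370.

Cover, T. M. and Pombra, S. (1989). Gaussian feedback capacity. \emph{IEEE Transactions on Information Theory}, 35(1):37--43.

Fang, S. and Zhu, Q. (2020). Fundamental stealthiness-distortion tradeoffs in dynamical systems under injection attacks: a power spectral analysis. arXiv:2012.02009.

Green, B. (2001). The number of squares and $B_h[g]$ sets. \emph{Acta Arithmetica}, 100(4):365--390.

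Grenander, U. and Szeg\H{o}, G. (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press, Berkeley.

Hassoon, A. and Dredze, M. (2026). Innovation-residual auditing of autonomous analysis agents: localization, detection limits, error control, and identifiability. arXiv preprint, August 2026.

Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

Kyle, A. S. (1985). Continuous auctions and insider trading. \emph{Econometrica}, 53(6):1315--1335.

Martin, G. and O'Bryant, K. (2007). The symmetric subset problem in continuous Ramsey theory. \emph{Experimental Mathematics}, 16(2):145--165.

Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press, Princeton, NJ.

Schalkwijk, J. P. M. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback, I: no bandwidth constraint. \emph{IEEE Transactions on Information Theory}, 12(2):172--182.

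Vandenberghe, L., Boyd, S., and Wu, S.-P. (1998). Determinant maximization with linear matrix inequality constraints. \emph{SIAM Journal on Matrix Analysis and Applications}, 19(2):499--533.

White, E. P. (2022). An almost-tight $L^2$ autoconvolution inequality. arXiv:2210.16437.

Yeh, S., Zhu, Y., Deep, S., and Li, S. (2026). Tracing agentic failure from the flow of success. arXiv:2607.12747.

Zhang, R. and Venkitasubramaniam, P. (2017). Stealthy control signal attacks in linear quadratic Gaussian control systems: detectability reward tradeoff. \emph{IEEE Transactions on Information Forensics and Security}, 12(7):1555--1570.

Zhou, H. and Hu, R. (2026). Optimal design of stealthy attacks in partially observed linear systems: a likelihood-based approach. arXiv:2605.05545.

\end{document}
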